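# Prescribing Clovers: Forward Analysis of a Fixed Reset Net or Lossy Channel System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a reset Petri net or a functional-lossy channel system, and let its initial state depend on an input $x$. Let $R(x)$ be the part of the cover seen in an output register at a final control state. Let $E$ be the set of inputs on which the **Clover** procedure of Finkel and Goubault-Larrecq terminates. We determine exactly which pairs $(R,E)$ occur. There are three conditions: $R$ is monotone; the minimal inputs that produce an output are a primitive recursive function of that output (multiply recursive, for channels); and some algorithm halts exactly on $E$ and returns the maximal ideals of $R(x)$ there. Consequently, any algorithm that computes these ideals is matched by **Clover** on another system with the same $R$. On the other hand, there is a single reset Petri net, with inputs $n\in\mathbb N$, whose clover no sound algorithm computes for infinitely many $n$.

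## 1. Introduction

### Context

The cover of a state in a well-structured transition system (WSTS) is the downward closure of its reachability set. It is a finite union of maximal ideals, and these form the *clover*. Finkel and Goubault-Larrecq [FG12] give a procedure, **Clover**, that looks for the clover by lub-accelerating loops. They prove that it terminates exactly when the system is flattable, that is, when a bounded language of transitions generates the cover.

Flattability depends on how a system is built, and not only on what it computes. Two questions therefore remain. Is there a behavior whose clovers can be computed, but never by lub-acceleration, however that behavior is implemented? And how hard can the clovers of *one* system be, as the initial state varies?

### State of the Art

Boundedness is undecidable for reset nets [DFS98] and for lossy machines [May03]. Propositions 4.6 and 5.8 of [FG12] use this to argue that the clover map is not recursive and that termination of **Clover** is undecidable. These reductions need the system to vary. In a fixed reset net or channel system, the unbounded initial states form an upward-closed set, which has a finite basis and is thus decidable. Later work gives sufficient conditions for forward analysis to succeed, such as trace boundedness [CFS16] and the very-WSTS conditions [BFG20].

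Reset nets and lossy channel systems weakly compute certain fast-growing functions and their inverses [CS08, Sch10, KS13]. Together with the upper bounds of [FFSS11, SS11], this settles the complexity of coverability. These results concern particular numerical functions. Leroux, Praveen, Schnoebelen and Sutre [LPSS19] ask more generally which functions are weakly computable. They show that, for Petri nets and pushdown Petri nets, the unbounded ones grow at least linearly.

### Our Contribution

Theorem 5.7 characterizes the input-output behaviors of reset nets and functional-lossy channel systems *jointly with* the sets of inputs on which **Clover** terminates. For these behaviors, the answer to the first question is no (Corollary 6.1). As for the second, the clovers of one reset net can display the Kolmogorov complexity of its input (Corollary 6.2).

We borrow two ideas. The first is to simulate a Minsky machine on a budget, and to award one extra token per round, which any loss cancels [DFS98, May03]. The second is to create the budget by a Hardy computation and to reclaim it by the inverse computation [CS08, Sch10, KS13]. Two obstacles remain.

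First, a faulty simulation can be charged for but cannot be detected, and shortening a wrong output word does not make it right. Our machine therefore stores an *ideal* together with a *scale*. A fault may corrupt the ideal, but it lowers the scale so much that the result embeds in a word already known to be correct.

Second, we need flattability at every control state, including those inside the simulation. We obtain it by adding *more* faulty behaviors. These cover the internal states along a bounded language, and a guard counter makes them harmless.

## 2. Preliminaries

### 2.1. Words, Vectors, Ideals

We treat two cases together. Let $\Sigma$ be a finite non-empty alphabet.

- In the *channel case*, $\langle\Sigma\rangle$ is $\Sigma^*$ with the subword ordering, and *admissible* means multiply recursive.
- In the *counter case*, $\langle\Sigma\rangle$ is $\mathbb N^\Sigma$ with the componentwise ordering, and *admissible* means primitive recursive. We write vectors as words, up to permutation.

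Admissible functions are closed under composition and bounded search, and can be computed in admissible time.

Fix an ordered alphabet $\Gamma$. An *atom* is a letter $a\in\Gamma$ or a *starred atom* $A^*$, with $\emptyset\ne A\subseteq\Gamma$. In the counter case, starred atoms must have $|A|=1$. An atom is *over* $A$ if it mentions only letters of $A$. Let $\Delta$ be the finite set of atoms. A *product* is an element $J$ of $\langle\Delta\rangle$, and $J'\le J$ always refers to the ordering of $\langle\Delta\rangle$.

Let $\bar A$ be the word that lists $A$ in order. The word $J[t]$ is obtained from $J$ by replacing each $A^*$ with $\bar A^{\,t}$. Put $[\![J]\!]={\downarrow}\{J[t]\mid t\in\mathbb N\}$. These sets are exactly the ideals of $\langle\Gamma\rangle$, and their inclusion is decidable [FG12, Section 3.2]. An ideal contained in a finite union of ideals is contained in one of them.

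### 2.2. Systems and Their Specifications

A *machine* has a finite control graph and finitely many registers, each ranging over some $\langle\Sigma\rangle$. A transition performs one of the following operations:

- do nothing;
- append a letter to a register;
- reset a register to empty;
- read a letter $a$ from a register that contains one.

Reading removes one $a$ in the counter case, and the shortest prefix ending in $a$ in the channel case. In both cases a word $w$ can be read from $v$ iff $w\le v$. Registers over one letter hold numbers, which we also call tokens.

In the counter case, machines are reset Petri nets with control states. In the channel case, they are functional-lossy channel systems: a reset abbreviates sending a fresh letter and then reading it. Expanding this abbreviation does not affect flattability.

A *system* is a functional-lossy channel system in the channel case. In the counter case, it is any affine counter system with maps $v\mapsto Av+b$, where $A$ has entries in $\mathbb N$ and the domain is upward-closed. Every machine is a system.

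A system $\mathfrak X$ comes with control states $\mathit{in}$ and $\mathit{out}$, an input register over $\langle\Sigma\rangle$, and an output register over $\langle\Gamma\rangle$. For affine systems, these registers are tuples of counters. The state $s_x$ has control state $\mathit{in}$, input $x$, and everything else empty. The state $o_y$ has control state $\mathit{out}$, output $y$, and everything else empty. Put
$$R_{\mathfrak X}(x)=\{y\mid o_y\in \mathit{Cover}(s_x)\},\qquad \mathrm{Term}(\mathfrak X)=\{x\mid \textbf{Clover}\text{ terminates on }s_x\},$$
where **Clover** runs on the completion of $\mathfrak X$.

**Definition 2.1 (Specification).** A *specification* is a monotone map $R$ from $\langle\Sigma\rangle$ to the downward-closed subsets of $\langle\Gamma\rangle$. Its *basis map* is $B_R(y)=\mathrm{Min}\{x\mid y\in R(x)\}$. Its *clover map* $C_R$ sends $x$ to the set of maximal ideals of $R(x)$.

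Both maps take finite sets as values, and every $R_{\mathfrak X}$ is a specification.

A language is *bounded* if it is contained in some $w_1^*\cdots w_r^*$. Bounded languages are closed under finite unions, concatenation, prefixes and morphic images. For a language $L$ of transition sequences, let $L(I)$ be the set of states reached from $I$ by words of $L$. We say that $L$ *covers $Z$ from $I$* if $Z\subseteq{\downarrow}L(I)$.

Our systems are $\omega^2$-WSTS with $\infty$-effective completions [FG12, Sections 4–6], so the following applies.

**Theorem 2.2** ([FG12, Theorem 5.26]). **Clover** *terminates on a state $s$ iff some bounded language covers $\mathit{Cover}(s)$ from $s$. It then returns the maximal ideals of $\mathit{Cover}(s)$.*

Known bounds give the necessary conditions.

**Proposition 2.3.** *Let $\mathfrak X$ be a system, $R=R_{\mathfrak X}$ and $E=\mathrm{Term}(\mathfrak X)$. Then $B_R$ is admissible, and some algorithm halts exactly on $E$ and computes $C_R$ there.*

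*Proof.* For the second claim, run **Clover** with a recursive fair strategy. Keep the ideals at control state $\mathit{out}$, project them on the output register, and retain the maximal ones.

For the first claim, let $\|s\|$ be the largest counter value or channel length in $s$. There is a constant $c$ such that whenever a transition $f$ satisfies $f(s)\ge s'$, some $\tilde s\le s$ with $\|\tilde s\|\le\|s'\|+c$ satisfies $f(\tilde s)\ge s'$. For channels, take $c=1$. For affine maps, let $c$ bound the offsets and the minimal elements of the domains, and truncate each counter at $\|s'\|+c$.

Let $U_i$ be the upward-closed set of states that cover $o_y$ within $i$ steps. Its minimal elements have norm at most $|y|+ci$. As long as the chain $(U_i)$ grows, pick a minimal element of $U_i$ outside $U_{i-1}$. This gives a sequence with no increasing pair and with linearly controlled norms.

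By the length function theorems for Dickson's Lemma [FFSS11] and Higman's Lemma [SS11], such a sequence has length at most $\ell(|y|)$, for an admissible $\ell$ that depends only on $\mathfrak X$. So $B_R(y)$ is found by trying all runs of length at most $\ell(|y|)$ from all inputs of norm at most $|y|+c\,\ell(|y|)$. ∎

## 3. Products at Finite Scales

**Definition 3.1 (Refinement).** Let $\ell\ge1$. Write $J'\preceq_\ell J$ if $J'$ is obtained from $J$ by deleting some letter atoms and replacing each starred atom $A^*$ by at most $\ell$ atoms over $A$. Write $J'\preceq J$ if this holds for some $\ell$.

Clearly $J'\le J$ implies $J'\preceq_1J$, and $J''\preceq_{\ell'}J'\preceq_\ell J$ implies $J''\preceq_{\ell\ell'}J$. For $t\ge1$, every atom $e$ over $A$ satisfies $e[t]\le\bar A^{\,t}$. Hence
$$J'\preceq_\ell J\quad\Longrightarrow\quad J'[t]\le J[\ell t]\qquad(t\ge1).\tag{1}$$

**Lemma 3.2.** *If $J[n]\in[\![P]\!]$ and $n>2|P|$, then $J\preceq P$.*

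*Proof.* In the channel case, write $P=p_1\cdots p_m$ and $J[n]=v_1\cdots v_m$ with $v_i\in[\![p_i]\!]$. Assign each letter atom of $J$ to the index of the factor that contains it.

A starred atom $A^*$ of $J$ contributes $n$ copies of $\bar A$. Fewer than $m$ of them are cut by a boundary between factors, and at most $m$ lie inside factors $v_i$ for which $p_i$ is a letter. So some copy lies inside a $v_i$ for which $p_i$ is starred, and the alphabet of that $p_i$ contains $A$. Assign $A^*$ to this $i$. The assignment preserves order and witnesses $J\preceq P$.

In the counter case, treat each letter $a$ separately. If $\{a\}^*$ occurs in $P$, it absorbs all atoms of $J$ over $\{a\}$. Otherwise $J[n]$ has at most $|P|<n$ occurrences of $a$. Then $\{a\}^*$ does not occur in $J$, and $J$ has no more atoms $a$ than $P$ does. ∎

Say that $J=e_1\cdots e_m$ *describes $y$ at scale $t$* if $y=y_1\cdots y_m$, where:

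- $y_i=e_i$ if $e_i$ is a letter;
- $y_i$ is a word over $A$ with $\bar A^{\,t}\le y_i$ if $e_i=A^*$.

In this situation $J[t]\le y$ and $y\in[\![J]\!]$. Let $D=|\Gamma|^2+|\Gamma|$.

**Lemma 3.3.** *Let $k\ge1$. Every word over $A\subseteq\Gamma$ is described at scale $2^k$ by a product of at most $2^{Dk}$ atoms over $A$. If $J$ describes $y$ at scale $2^k$, then some $J'\preceq_{2^{2Dk}}J$ describes $y$ at scale $2^{2k}$.*

*Proof.* Let $t=2^k$ and $r=|A|$. In the counter case, use $\{a\}^*$ for each letter that occurs at least $t$ times, and list all other occurrences. This takes at most $rt$ atoms.

In the channel case, we show by induction on $r$ that fewer than $r!\,t^r$ atoms suffice. This is clear for $r=0$. If $\bar A^{\,t}\le y$, one atom suffices. Otherwise, embed $\bar A^{\,t}=c_1\cdots c_{rt}$ greedily in $y$ until this fails. We obtain $y=y_1c_1y_2\cdots c_{p-1}y_p$, where $p\le rt$ and $c_i$ does not occur in $y_i$. Describing each $y_i$ by induction uses at most $p\,(r-1)!\,t^{r-1}-1$ atoms in total.

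In both cases the count is at most $2^{r^2+rk}\le2^{Dk}$. For the second claim, apply the first, with $2k$ in place of $k$, to each factor of $y$ that corresponds to a starred atom. ∎

## 4. Tame Modules

### 4.1. Passes and Assignments

A *module* is a part of a machine with an entry and an exit control state. Modules are connected by transitions that do nothing. We need a form of flattability that is preserved by composition.

**Definition 4.1 (Tame).** A module is *tame* if, for every ideal $I$ of entry states, some bounded language covers from $I$ all states that the module reaches from $I$, at all of its control states.

A *pass* is a module without resets in which no register is both read and written.

**Lemma 4.2.** *Single transitions and passes are tame. Tame modules are closed under finite choice and sequential composition.*

*Proof.* The claims on single transitions and on choice are clear. Composition follows from a fact that we shall use again:

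> $(*)$ If a bounded language covers a set $Z$ of entry states of a tame module, then some bounded language covers, from the same origin, everything that the module reaches from $Z$.

Indeed, ${\downarrow}Z$ is a finite union of ideals. Concatenate the given language with the union of the languages for these ideals, and use monotonicity.

Now consider a pass and an ideal $I$, which is a product of one ideal per register. Reading a letter turns a channel ideal $[\![e_1\cdots e_m]\!]$ into the ideal of a suffix of $e_1\cdots e_m$ [FG12, Section 4.5]. On counters, it decrements a finite value and leaves $\omega$ unchanged. So the tuples formed by a control state and the ideals of the read registers are the nodes of a finite graph. Suppose two paths $w,w'$ from the initial node end at the same node, and $w$ is a subword of $w'$. Then $w'$ writes superwords of what $w$ writes, so ${\downarrow}w(I)\subseteq{\downarrow}w'(I)$.

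Let $w$ cross the strongly connected components $S_0,\dots,S_p$ through edges $f_1,\dots,f_p$. Let $c_i$ be a fixed closed walk through all edges of $S_i$, based where $w$ enters $S_i$. Let $d_i$ be a shortest path from there to the last node of $w$ in $S_i$. Then $w$ is a subword of a path in $c_0^*d_0f_1c_1^*d_1\cdots f_pc_p^*d_p$. There are finitely many such languages, so their union is bounded. ∎

We use *weak assignments*: copying $\mathsf r':=\mathsf r$, multiplying or dividing a number by a constant, and the *meet* $\mathsf r:=\mathsf r\wedge\mathsf r'$. Each is a sequence of passes and resets, hence tame. Each has its own auxiliary registers, which are emptied on entry and on exit.

For example, a copy resets $\mathsf r'$, moves letters from $\mathsf r$ to both $\mathsf r'$ and an auxiliary register, resets $\mathsf r$, and moves letters back from the auxiliary register. Copies and arithmetic assignments can produce the exact values, and every outcome is below those values. The meet reads the same letters from both registers. Its possible outcomes in $\mathsf r$ are the common lower bounds of the two contents.

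The module **Refine** works on a product register $\mathsf J$ and a numeric register $\mathsf m$. It repeats the following iteration any number of times.

> Take one token from $\mathsf m$. Read atoms from $\mathsf J$, writing to an auxiliary register. Copy each letter atom that is read. For each $A^*$ that is read, write any sequence of atoms over $A$, paying one more token from $\mathsf m$ for each atom after the second. Reset $\mathsf J$, move the result weakly into $\mathsf J$, and reset the auxiliary register.

The auxiliary register is also reset at the start of each iteration.

**Lemma 4.3.** **Refine** *is tame. From $(J,m)$, each of its results $J'$ satisfies $J'\preceq_{2^m}J$. If $m\ge1$, every such $J'$ is a possible result.*

*Proof.* An iteration that spends $c$ tokens is a $\preceq_{c+1}$ step, and $c+1\le2^c$. This gives the bound. Conversely, duplicate all starred atoms $m-1$ times, and then replace each copy by at most two atoms.

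Let $I$ be an ideal. If its $\mathsf m$-component is finite, the number of iterations is bounded. If it is $\omega$, one iteration already yields every refinement, with arbitrarily many tokens left. So the first iteration covers the result of any positive number of iterations, and the second covers the remaining intermediate states. In both cases, unroll the loop finitely often and apply Lemma 4.2. ∎

### 4.2. Budgets

The next lemma is essentially from [CS08, Sch10, KS13]. We spell it out because we also need finiteness.

**Lemma 4.4.** *For every admissible $h:\mathbb N\to\mathbb N$ there are a monotone function $H\ge h$ and modules **Up** and **Down** with the following properties.*

1. *From $j$, **Up** can return $H(j)$ and never returns more.*
2. *From $H(j)$, **Down** can return $j$. From $n$, it returns $j$ only if $H(j)\le n$.*
3. *Both reach finitely many states from each entry state.*

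*Proof.* The Hardy functions are defined by $H^0(n)=n$, $H^{\beta+1}(n)=H^\beta(n+1)$ and $H^\lambda(n)=H^{\lambda_n}(n)$. We use the fundamental sequences of [KS13], for which $\omega_n=n$. By [LW70], we may take $H(j)=H^\alpha(j+2)$ where, for some $d$, $\alpha<\omega^d$ in the counter case and $\alpha<\omega^{\omega^d}$ in the channel case.

Consider pairs $(\beta,n)$ with $\beta$ in the same range and $n\ge2$. Call $H^\beta(n)$ the *value* of the pair. It is preserved by the steps $(\beta+1,n)\to(\beta,n+1)$ and $(\lambda,n)\to(\lambda_n,n)$. We store a code of $\beta$ in one register and $n$ in another, so that:

- (a) a pair with smaller register contents has a smaller or equal value;
- (b) the steps and their converses are computed by passes in which every cycle reads a letter.

In the counter case, the code is the coefficient vector $(e_0,\dots,e_{d-1})$ of $\beta$. Property (a) holds because $H^\beta=(H^{\omega^{d-1}})^{e_{d-1}}\circ\dots\circ(H^1)^{e_0}$ and each factor is monotone and inflationary. Property (b) is immediate.

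In the channel case, we use the pure codes of [KS13, Section 3.2]. These are the words $w_1\#\cdots w_p\#$ in which each $w_i$ is a word over $a_0,\dots,a_{d-1}$ with non-increasing indices. They are in bijection with the ordinals below $\omega^{\omega^d}$, and (a) is [KS13, Lemma 2]. By [KS13, (13)–(15)], the steps are
$$(\#v,n)\to(v,n+1),\quad (wa_0\#v,n)\to(w\#^n\,\mathsf p(a_0v),n),\quad (wa_i\#v,n)\to(wa_{i-1}^n\#\,\mathsf p(a_iv),n).$$
Here $i>0$ and $w$ contains no $\#$. The word $\mathsf p(av)$ is $av$ if that is a pure code, and $v$ otherwise. Since purity is a regular property and $n$ has its own register, (b) follows.

A *weak step* reads a valid pair below the current contents, writes the next pair, resets the two registers, and moves the result back weakly. By (a), the contents always stay below some pair whose value is at most the initial value.

**Up** starts from $(\alpha,j+2)$, takes weak steps forwards, and returns the numeric register. **Down** starts from $(0,n)$, takes weak steps backwards, and returns $j$ after reading the code of $\alpha$ and $j+2$ tokens. This gives 1 and 2.

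For 3, let $\|\beta\|$ count the symbols $\omega$ in the hereditary Cantor normal form of $\beta$, with $1$ written $\omega^0$. When $n\ge2$, no forward step decreases $n+\|\beta\|$, so $n+\|\beta\|\le H^\beta(n)$. Hence only finitely many pairs have value below a given bound. By (b), the intermediate states are also finite in number. ∎

### 4.3. Verifiers

A *transducer* is a nondeterministic Minsky machine that can also read input letters and append letters to finitely many outputs. It has no end-of-input test. It *accepts* $(x;z)$ if some accepting run reads exactly $x$ and writes the tuple $z$.

Every recursively enumerable relation is accepted by a transducer, which records in its counters what it reads and writes, and then checks the pair. If the relation is admissible, acceptance takes a number of steps that is admissibly bounded in $|x|+|z|$.

**Proposition 4.5 (Verifier).** *Let $\mathcal T$ be a transducer, $h$ an admissible function, and $M\ge2$ a power of two. There are a monotone function $H$ and a tame module $V$, with a numeric register $\mathsf t$, an input register $\mathsf u$ and output registers $\mathsf z$, with the following properties. Write $(t,u)$ for the entry values and $(t',z)$ for the exit values.*

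- **(V1)** *Every traversal has $t\ge1$ and $t'\le t$. Moreover, it is either* faulty*, meaning that $t'\le t/M$, or* faithful*, meaning that $|z|\le H(t)$ and $\mathcal T$ accepts $(x;z)$ for some $x\le u$.*
- **(V2)** *If $t$ is a power of two and $\mathcal T$ accepts $(x;z)$ within $h(t)$ steps for some $x\le u$, then $V$ can exit with $(t,z)$.*
- **(V3)** *If $t\ge1$, then $V$ can exit with $(\lfloor t/M\rfloor,z)$ for every $z$.*

*Proof.* Apply Lemma 4.4 so that $H(j)\ge2h(t)$ for all $t<M^{j+1}$. The module **Core** chooses $c\in\{1,2,4,\dots,M/2\}$, remembers it in its control state, and proceeds as follows.

1. Repeatedly divide $\mathsf t$ by $M$, check that $\mathsf t\ge1$, and increment $\mathsf j$. Then check that $\mathsf t\ge c$. The result $j$ satisfies $cM^j\le t$.
2. Run **Up** on $j$, obtaining a reserve of $n\le H(j)$ tokens.
3. Simulate $\mathcal T$, reading from $\mathsf u$ and writing to $\mathsf z$. Each simulated step moves one token from the reserve to a register of spent tokens. In addition, an increment moves a token from the reserve to the counter, a decrement moves one from the counter to the spent tokens, and a zero test resets the counter. On acceptance, move tokens from all these registers back to the reserve.
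4. Run **Down** on the reserve, obtaining $j'$.
5. Set $\mathsf t$ to $c$, and multiply it weakly by $M$ at most $j'$ times.

Suppose some zero test resets a non-zero counter. Then $H(j')<H(j)$, so $j'<j$ and the result is at most $t/M$. Otherwise the simulation is a genuine accepting run, of length at most $H(j)\le H(t)$. Under the hypothesis of (V2), write $t=cM^j$. The reserve $H(j)$ is then large enough, and all five stages can be executed exactly.

The module $V$ uses a *guard* $\mathsf g$, which **Core** does not touch. It first resets $\mathsf z$ and all its auxiliary registers. It checks that $\mathsf t\ge1$, copies $\mathsf g:=\mathsf t$, and takes one of two branches.

- (a) Enter **Core**.
- (b) Execute $\mathsf g:=\lfloor\mathsf g/M\rfloor$. Append arbitrary words to all registers of **Core**, including $\mathsf t,\mathsf u,\mathsf z$. Jump to an arbitrary control state of **Core**.

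At the exit of **Core**, it executes $\mathsf t:=\mathsf t\wedge\mathsf g$ and resets all auxiliary registers.

The guard ensures that $t'\le t$, and that every traversal through (b) is faulty. So (V1) and (V2) follow from the analysis of **Core**. For (V3), take (b), write $z$, and jump to the exit of **Core**.

It remains to prove tameness. By Lemma 4.2, we may omit the initial resets and the instructions after **Core**. So let $I$ be an ideal in which $\mathsf z$ and the auxiliary registers are empty.

Branch (b) is tame up to and including the jump. Any state reached later is below a state reached directly by the jump: keep the same guard, append larger words, and jump to the relevant control state. So a bounded language covers everything reached through (b).

For branch (a), there are two cases. If the $\mathsf t$-component of $I$ is $\omega$, then (b) yields arbitrarily large guards as well. It therefore covers every state of **Core** reached through (a).

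If the $\mathsf t$-component is finite, then runs through (a) read boundedly many letters from $\mathsf u$. By Lemma 4.4(3) and the form of stages 1, 3 and 5, the other registers of $V$ take finitely many values. For each run, record:

- the initial value of $\mathsf t$;
- the sequence of letters read from $\mathsf u$;
- the final control state and the final contents of the other registers of $V$.

There are finitely many records. Choose one transition sequence for each. If a run from $s\in I$ has a given record, the chosen sequence can also be fired from $s$, and it reaches the same state. So a finite language suffices. ∎

## 5. Prescribing Clovers and Termination

Throughout this section, $R$ is a specification with $B_R$ admissible, and some algorithm halts exactly on $E$ and computes $C_R$ there. We build a machine $\mathfrak M$ with $R_{\mathfrak M}=R$ and $\mathrm{Term}(\mathfrak M)=E$.

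### 5.1. The Machine

Fix a power of two $M\ge2D+2$. We use three transducers.

- $\mathcal T_1$ accepts $(x;J,k)$ iff $J[2^k]\in R(x)$. This relation is admissible, since $B_R$ is.
- $\mathcal T_2$ accepts $(x;J)$ iff $x\in E$ and $[\![J]\!]\subseteq R(x)$. This relation is recursively enumerable by the hypothesis on $C_R$.
- $\mathcal T_3$ accepts $(x;z)$ iff $x=z\in E$.

There is an admissible $h_1$ such that $\mathcal T_1$ accepts $(x;J,2k)$ within $h_1(k)$ steps whenever $|J|\le2^{4Dk}$ and $x\in B_R(J[2^{2k}])$. Let $h_2$ and $h_3$ be the identity. Let $V_i$ be the verifier for $\mathcal T_i$, $h_i$ and $M$.

The input register is $\mathsf x$. From $\mathit{in}$, the machine enters one of two components, which share no control state.

The *main component* has a control state $\mathit{hub}$, at which only $\mathsf x$, a product register $\mathsf J$ and a numeric register $\mathsf k$ may be non-empty. We write hub states as $(x,J,k)$. Such a state stands for the output $J[2^k]$. There are four modules.

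- **Init**, from $\mathit{in}$ to $\mathit{hub}$. Choose one of the finitely many pairs $(J,w)$ with $|J|\le2^D$ and $w\in B_R(J[2])$. Copy $\mathsf u:=\mathsf x$ and read $w$ from $\mathsf u$. Write $J$ in $\mathsf J$ and $1$ in $\mathsf k$.
- **Grow**, from $\mathit{hub}$ to $\mathit{hub}$. Copy $\mathsf u:=\mathsf x$ and $\mathsf t:=\mathsf k$. Run $V_1$, with outputs $\mathsf J_1,\mathsf k_1$. Then execute
$$\mathsf m:=2D\,\mathsf t;\quad\textbf{Refine};\quad\mathsf J:=\mathsf J\wedge\mathsf J_1;\quad\mathsf k:=2\,\mathsf t;\quad\mathsf k:=\mathsf k\wedge\mathsf k_1.$$
- **Pump**, from $\mathit{hub}$ to $\mathit{hub}$. Copy $\mathsf u:=\mathsf x$. Move some tokens from $\mathsf k$ to $\mathsf t$, *without* resetting $\mathsf k$. Run $V_2$, with output $\mathsf J_2$, and execute $\mathsf J:=\mathsf J\wedge\mathsf J_2$. Move some tokens from $\mathsf t$ back to $\mathsf k$, and increment $\mathsf k$.
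- **Exit**, from $\mathit{hub}$ to $\mathit{out}$. Read letter atoms from $\mathsf J$ and append them to the output register. Reset all other registers.

The *brake* has a control state $\mathit{hub}'$, entered directly from $\mathit{in}$. Its states there are written $(x,k)$. It has two modules from $\mathit{hub}'$ to $\mathit{hub}'$.

- **Mill**. Move some tokens from $\mathsf k$ to $\mathsf t$, reset $\mathsf k$, move some tokens back, and increment $\mathsf k$. This is the mechanism of [DFS98, Example 3].
- **Pump′**. This is **Pump** with $V_3$ in place of $V_2$, and with $\mathsf x:=\mathsf x\wedge\mathsf z$ as its meet.

Before reaching $\mathit{hub}$ or $\mathit{hub}'$, each module resets all registers other than $\mathsf x,\mathsf J,\mathsf k$. All six modules are tame, by Section 4. A *round* is a traversal of **Grow**, **Pump**, **Mill** or **Pump′**. It is faulty or faithful according to the traversal of its verifier, if it has one.

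### 5.2. Correctness

**Lemma 5.1 (Safety).** *Every hub state $(x',J,k)$ reachable from $s_x$ satisfies $x'\le x$ and $J[2^k]\in R(x)$. If a round leads from it to $(x'',J',k')$, then $J'\preceq J$. Moreover, either $J'[2^{k'}]\le J[2^k]$, or $|J'|+k'$ is bounded by a function of $k$ alone.*

*Proof.* No module increases $\mathsf x$, and **Init** establishes the invariant. The register $\mathsf J$ is changed only by **Refine** and by meets, so $J'\preceq J$. Let $t\le k$ and $t'$ be the values of $\mathsf t$ before and after the verifier. There are four cases.

*Faulty* **Grow**. Here $J'\preceq_{2^{2Dt'}}J$, $k'\le2t'$ and $t'\le k/M$. By (1),
$$J'[2^{k'}]\le J[2^{(2D+2)t'}]\le J[2^k].$$

*Faulty* **Pump**. Here $J'\le J$. Since $t\ge1$, we have $k'\le k-t+\lfloor t/M\rfloor+1\le k$. So again $J'[2^{k'}]\le J[2^k]$.

*Faithful* **Grow**. The outputs satisfy $J_1[2^{k_1}]\in R(x_0)$ for some $x_0\le x$, and their size is bounded in terms of $k$. Since $J'\le J_1$ and $k'\le k_1$, we get $J'[2^{k'}]\in R(x)$.

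*Faithful* **Pump**. Here $[\![J']\!]\subseteq[\![J_2]\!]\subseteq R(x)$, so the invariant holds whatever $k'$ is. Also $|J'|\le|J_2|$ is bounded in terms of $k$, and $k'\le k+1$. ∎

**Lemma 5.2.** *Let $y\in R(x)$ and let $k$ be a power of two. Some hub state $(x,J,k)$ is reachable from $s_x$, where $|J|\le2^{2Dk}$ and $J$ describes $y$ at scale $2^k$.*

*Proof.* For $k=1$, take $J$ from Lemma 3.3. Since $J[2]\le y$, some element of $B_R(J[2])$ is below $x$, and **Init** applies.

Assume the claim for $k$. Lemma 3.3 gives $J'\preceq_{2^{2Dk}}J$ that describes $y$ at scale $2^{2k}$. Thus $|J'|\le2^{4Dk}$ and $J'[2^{2k}]\in R(x)$. Pick $x_0\le x$ in $B_R(J'[2^{2k}])$. By the choice of $h_1$ and by (V2), $V_1$ can output $(J',2k)$ while keeping $\mathsf t=k$. By Lemma 4.3, **Refine** can turn $J$ into $J'$. So **Grow** reaches $(x,J',2k)$. ∎

**Proposition 5.3.** $R_{\mathfrak M}=R$.

*Proof.* From $(x',J,k)$, **Exit** writes a word below $J[2^k]$. This word is in $R(x)$ by Lemma 5.1.

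Conversely, let $y\in R(x)$ and apply Lemma 5.2 with $2^k>|y|$. Then $J$ has no starred atom, so $J=y$ and **Exit** can write $y$. ∎

### 5.3. Termination and Non-Termination

The faulty runs provided by (V3) have a second use.

**Lemma 5.4.** *If $J'\preceq J$ and $\lfloor k/M\rfloor\ge\max(1,|J'|)$, then **Grow** can lead from $(x,J,k)$ to $(x,J',2\lfloor k/M\rfloor)$.*

*Proof.* Use (V3) with the outputs $(J',2\lfloor k/M\rfloor)$, and then Lemma 4.3. ∎

**Proposition 5.5.** *If $x\in E$, then **Clover** terminates on $s_x$.*

*Proof.* Let the products $P_1,\dots,P_p$ denote the maximal ideals of $R(x)$. Consider the set of hub states
$$Z=\{(x',J,k)\mid x'\le x,\ k\in\mathbb N,\ J\preceq P_i\text{ for some }i\}.$$

*Step 1: $(x,P_i,k)$ is reachable for arbitrarily large $k$.* Take a large power of two $k_0$ and some $n>2\cdot2^{2Dk_0}$. Lemma 5.2, applied to $y=P_i[n]$, gives a reachable state $(x,J,k_0)$ with $P_i[n]\in[\![J]\!]$ and $n>2|J|$. By Lemma 3.2, $P_i\preceq J$. By Lemma 5.4, $(x,P_i,2\lfloor k_0/M\rfloor)$ is reachable.

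*Step 2: a bounded language covers $Z$ from $s_x$.* Since $x\in E$, the transducer $\mathcal T_2$ accepts $(x;P_i)$ within $t_i$ steps, for some power of two $t_i$. By (V2), there is a **Pump** round $g_i$ that borrows $t_i$ tokens from $\mathsf k$ and returns $t_i+1$. It does not otherwise touch $\mathsf k$. So the *same* transition sequence $g_i$ leads from $(x,P_i,k)$ to $(x,P_i,k+1)$ for every $k\ge t_i$.

By Step 1, some sequence $f_i$ reaches such a state. Then $f_ig_i^*$ covers all the states $(x,P_i,k)$. By Lemma 5.4, one **Grow** round from these states, for $1\le i\le p$, covers $Z$. Since **Grow** is tame, $(*)$ applies.

*Step 3: only finitely many reachable hub states lie outside $Z$.* Choose $\kappa$ with $2^\kappa>2|P_i|$ for all $i$. By Lemmas 5.1 and 3.2, every reachable hub state with $k\ge\kappa$ is in $Z$. Rounds only refine $J$, so they never leave $Z$. A run that ends at a hub state outside $Z$ therefore has $k<\kappa$ at every visit to the hub.

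Along such a run, the length of $J[2^k]$ is bounded after **Init**. By Lemma 5.1, each round either does not increase this length or leaves it below a bound that depends only on $\kappa$. So $|J|$ and $k$ are bounded, and $x'\le x$.

*Step 4: the remaining states.* By Steps 2 and 3, a bounded language covers all reachable states at $\mathit{hub}$.

At $\mathit{hub}'$, all reachable states have the form $(x',k)$ with $x'\le x$, and **Mill** reaches every $(x,k)$. Since $\mathcal T_3$ accepts $(x;x)$, one fixed **Pump′** round leads from $(x,k)$ to $(x,k+1)$ for all large $k$. So a bounded language covers these states too.

Every other reachable state is reached inside one tame module, starting from $s_x$ or from a reachable state at $\mathit{hub}$ or $\mathit{hub}'$. We conclude by $(*)$ and Theorem 2.2. ∎

**Proposition 5.6.** *If $x\notin E$, then **Clover** does not terminate on $s_x$.*

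*Proof.* Every state $(x,k)$ at $\mathit{hub}'$ is reachable. By Theorem 2.2, it is enough to show that, for fixed $w_1,\dots,w_r$, the words $w_1^{n_1}\cdots w_r^{n_r}$ reach such states only for bounded $k$.

Consider such a run. No round increases $\mathsf x$, so $\mathsf x$ holds $x$ at every visit to $\mathit{hub}'$. A faithful **Pump′** round leaves $\mathsf x$ below some $x_0\in E$ with $x_0\le x$, which would force $x=x_0\in E$. So all **Pump′** rounds are faulty. As in Lemma 5.1, they do not increase $k$.

Let $N=3\sum_i|w_i|$. A **Mill** round increases $k$ by at most one. If it has at most $N$ transitions, it ends with $k\le N$, because it resets $\mathsf k$. Call the other **Mill** rounds *long*.

Let $e$ be the transition that enters **Mill**. A long round shares more than $3|w_i|$ transitions with some block $w_i^{n_i}$, so it contains two full copies of $w_i$. Since $e$ occurs only once in the round, $e$ does not occur in $w_i$. That block therefore meets no other **Mill** round. It follows that there are at most $r$ long rounds, and that $k\le N+r$. ∎

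Propositions 2.3, 5.3, 5.5 and 5.6 give the characterization.

**Theorem 5.7 (Main Theorem).** *Let $R$ be a specification and $E\subseteq\langle\Sigma\rangle$. In both the counter case and the channel case, the following are equivalent.*

1. *Some system $\mathfrak X$ has $R_{\mathfrak X}=R$ and $\mathrm{Term}(\mathfrak X)=E$.*
2. *Some machine $\mathfrak M$ has $R_{\mathfrak M}=R$ and $\mathrm{Term}(\mathfrak M)=E$, and all its registers except the output are empty at $\mathit{out}$.*
3. *$B_R$ is admissible, and some algorithm halts exactly on $E$ and computes $C_R$ there.* ∎

In statement 2, the elements of the clover of $s_x$ at control state $\mathit{out}$ are exactly those of $C_R(x)$, padded with empty registers.

## 6. Application: The Power and the Limits of Lub-Acceleration

We first compare **Clover** with arbitrary algorithms, even ones designed for a single system.

**Corollary 6.1.** *Let $\mathfrak X$ be a system and $R=R_{\mathfrak X}$. Let $\mathcal A$ be any algorithm that returns $C_R(x)$ whenever it halts on $x$. There is a machine $\mathfrak M$ with $R_{\mathfrak M}=R$ such that **Clover** terminates on $s_x$ exactly when $\mathcal A$ halts on $x$. In particular, $C_R$ is recursive iff $R$ is implemented by a machine that is cover-flattable from every $s_x$.*

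*Proof.* $B_R$ is admissible by Proposition 2.3. Apply Theorem 5.7 with $E$ the halting set of $\mathcal A$. ∎

For some systems, however, every such algorithm fails on almost all inputs.

**Corollary 6.2.** *There is a reset Petri net with one input counter such that no partial recursive function with infinite domain agrees with $n\mapsto\mathit{Clover}(s_n)$ on its domain. The same holds for a functional-lossy channel system.*

*Proof.* Let $K(n)$ be the Kolmogorov complexity of $n$. Let $K_t(n)$ be the least length, if smaller than $n$, of a program that prints $n$ within $t$ steps, and let $K_t(n)=n$ otherwise. Put
$$R(n)=\{(m,t)\in\mathbb N^2\mid m\le n^2+K_t(n)\}.$$
This set is downward-closed, because $K_t(n)$ does not increase with $t$. The map $R$ is monotone, because $n^2+n\le(n+1)^2$. The least $n$ with $(m,t)\in R(n)$ is at most $m$, so $B_R$ is primitive recursive. Theorem 5.7, with $E=\emptyset$, gives a reset net that implements $R$.

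For large $n$, the only element of $C_R(n)$ with second component $\omega$ is $(n^2+K(n),\omega)$. So the clover of $s_n$ reveals $K(n)$. By Kolmogorov's classical argument, no partial recursive function with infinite domain agrees with $K$. Otherwise, searching its domain for an $n$ with $K(n)\ge i$ would describe that $n$ in $O(\log i)$ bits.

For the last claim, view each counter as a channel over one letter. ∎

**Corollary 6.3.** *The sets $\mathrm{Term}(\mathfrak X)$ of reset Petri nets with one input counter are exactly the recursively enumerable subsets of $\mathbb N$.*

*Proof.* Apply Theorem 5.7 with a constant specification, and Proposition 2.3 for the converse. ∎

Corollaries 6.2 and 6.3 supply single reset nets that witness Propositions 4.6 and 5.8 of [FG12].

Finally, say that $\mathfrak X$ *weakly computes* $f:\mathbb N\to\mathbb N$ if $R_{\mathfrak X}(n)={\downarrow}f(n)$ for all $n$.

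**Corollary 6.4.** *Let $f$ be monotone and unbounded, and let $f^-(m)=\min\{n\mid f(n)\ge m\}$. Then $f$ is weakly computed by a reset Petri net iff $f^-$ is primitive recursive. It is weakly computed by a functional-lossy channel system iff $f^-$ is multiply recursive. In both cases the machine can be chosen cover-flattable from every $s_n$.*

*Proof.* The basis map is $m\mapsto\{f^-(m)\}$. If $f^-$ is recursive then so is $f$, and Theorem 5.7 applies with $E=\mathbb N$. ∎

## 7. Conclusion and Perspectives

For reset nets and functional-lossy channel systems, the input-output behavior of a fixed system is constrained only by monotonicity and by the complexity of backward coverability. Given that behavior, the set of inputs on which **Clover** terminates is constrained only by computability. Affine maps add nothing to resets in either respect. A stronger acceleration scheme may help on a given implementation, but it cannot compute output clovers that lub-acceleration misses on every implementation.

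Our theorem prescribes termination on the input states $s_x$ only. We do not know which specifications have implementations that are flattable from every state of the completion. Nor have we tried to minimize the number of registers. It would be interesting to relate that number to the level of $B_R$ in the fast-growing hierarchy.

## References

[BFG20] M. Blondin, A. Finkel, J. Goubault-Larrecq. Forward analysis for WSTS, Part III: Karp-Miller trees. *LMCS* 16(2), 2020.

[CFS16] P. Chambart, A. Finkel, S. Schmitz. Forward analysis and model checking for trace bounded WSTS. *Theoretical Computer Science* 637, 2016.

[CS08] P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. *LICS*, 2008.

[DFS98] C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. *ICALP*, 1998.

[FFSS11] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. *LICS*, 2011.

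[FG12] A. Finkel, J. Goubault-Larrecq. Forward analysis for WSTS, Part II: Complete WSTS. *LMCS* 8(3:28), 2012.

[KS13] P. Karandikar, S. Schmitz. The parametric ordinal-recursive complexity of Post embedding problems. *FoSSaCS*, 2013. Numbering as in arXiv:1211.5259.

[LPSS19] J. Leroux, M. Praveen, Ph. Schnoebelen, G. Sutre. On functions weakly computable by pushdown Petri nets and related systems. *LMCS* 15(4), 2019.

[LW70] M. H. Löb, S. S. Wainer. Hierarchies of number-theoretic functions, I and II. *Archiv für mathematische Logik und Grundlagenforschung* 13, 1970.

[May03] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[Sch10] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[SS11] S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's Lemma. *ICALP*, 2011.
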